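# Variance Reduction Needs Fresh Randomness: The Entropy Cost of Nonconvex Finite-Sum Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance-reduced methods such as SPIDER, PAGE and ZeroSARAH find stationary points of an average of $n$ smooth functions up to $\sqrt n$ times faster than gradient descent. Their analyses use fresh random samples at every step. We determine how much of this randomness is necessary. Suppose a method evaluates $Q\ge 10n$ component gradients along an index sequence that is drawn independently of the objective and has entropy at most $H$. We prove that the optimal dimension-free bound on the expected squared gradient norm is of order
$$L\Delta\Big(\frac{\sqrt n}{Q}+\frac1{H+Q/n}\Big),$$
where $L$ is the smoothness constant and $\Delta$ is the initial gap. This holds up to one factor $\log n$ in general, and up to constants when $H\ge n^{\beta-1}Q$ for a fixed $\beta>0$. Consequently, any polynomial speedup over gradient descent at accuracy $\epsilon$ requires $\Omega(L\Delta/\epsilon^2)$ random bits. A new method, FrugalSARAH, attains the optimal gradient complexity with $O(L\Delta/\epsilon^2)$ bits. The lower bound holds for every sampling distribution and every update rule. Its proof builds a fixed smooth objective that makes the iterate record which components were sampled, and uses this record to predict the next samples.

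## 1 Introduction

We study the finite-sum problem
$$\min_{x\in\mathbb R^d}\Big\{f(x):=\frac1n\sum_{i=1}^n f_i(x)\Big\},\tag{1}$$
where each $f_i$ is $L$-smooth and may be nonconvex. A component can represent a training example or a client in federated learning. Write $T:=L\Delta/\epsilon^2$.

Gradient descent (GD) reaches gradient norm $\epsilon$ with $O(nT)$ component gradients. Methods built on the SARAH estimator [20], including SPIDER [7] and PAGE [12], need only $O(n+\sqrt nT)$. ZeroSARAH [13] keeps this rate without periodic full gradients, so clients need not be synchronized. Peng, Tang and Jia [21] recently proved that the rate is optimal.

These guarantees rely on a second resource: a new independent minibatch at every step. In practice, indices come from a seeded generator, a data set shuffled once, or a recurring pattern of client availability [4]. This raises a question about all such schemes at once.

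> *How random must the sampling be for a method to beat gradient descent?*

Deterministic methods gain nothing from the finite-sum structure. This was shown for convex problems by Woodworth and Srebro [25] and for nonconvex problems by Emmenegger, Kyng and Zehmakan [6]. A method with $H$ random bits is a mixture of $2^H$ deterministic ones, but simulating all of them gives no information once $H\ge\log_2 n$. For shuffled variance-reduced methods, the nonconvex guarantees in [15, 16, 19] are $O(nT)$, the same as for GD.

We show that the answer is $\Theta(T)$ bits. The requirement grows with the accuracy, so no fixed amount of initial randomness is enough.

**Table 1.** Cost of an $\epsilon$-approximate solution of (1). The lower bounds assume that $n$ and $T/\log n$ are sufficiently large.

| Method | Component gradients | Sampling entropy |
|---|---|---|
| GD [18] | $O(nT)$ | $0$ |
| SVRG or SARAH, shuffled once [15, 16, 19] | $O(nT)$ | $O(n\log n)$ |
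| SPIDER, PAGE, ZeroSARAH [7, 12, 13] | $O(n+\sqrt nT)$ | $O(\sqrt n\,T\log n)$ |
| **FrugalSARAH** (Corollary 1) | $O(n+\sqrt nT)$ | $O(T)$ |
| **Every method** (Corollary 2) | if $O(n^{1-\beta}T)$ | then $\Omega(\beta T)$ |
| **Every method** (Corollary 3) | $\Omega(nT/\log n)$ | if at most $cT/\log n$ |

## 2 Our Contributions

- **A lower bound for every sampling distribution.** Theorem 2 bounds the error from below in terms of the length and entropy of the index sequence. The method may know the whole sequence in advance and may use unlimited memory and private randomness. The bound also holds under bounded gradient variance, so it applies to SGD as well.

- **An optimal method with $O(1)$ random bits per step.** FrugalSARAH reuses a minibatch for $\Theta(\log n)$ steps (Theorem 1). It stores $O(1)$ vectors and never pauses for a full gradient after the initial point.

- **The joint minimax rate.** Theorem 3 gives the rate in both resources. One random bit is worth a constant number of GD steps until the sample limit $Q/\sqrt n$ is reached, up to the logarithmic gap stated there.

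**Related ideas.** Adaptive queries can expose a hidden sample [9, 23], and Hoza and Klivans [10] study the randomness needed to answer adaptive estimation queries. In those settings an adversary reads the answers and then picks the next question. Here the adversary is one smooth function, fixed in advance, whose own gradient may reveal what it is reading. Objectives that record samples in the iterate appear in generalization lower bounds for particular gradient methods [22]. Our objective must force this record on every method.

We also use exponential weights [14], random rotations [2, 25], pairwise independent sampling [5], and an argument resembling the primal–dual witness for the Lasso [24]. Minibatch reuse was analyzed for convex problems in [1]. Gradual accumulation of a full gradient appears in [16].

## 3 Preliminaries

**Notation.** Let $[n]=\{1,\dots,n\}$. For a multiset $S$ of indices, $f_S$ is the average of the corresponding components. Entropy is Shannon entropy in bits. The letters $c,C$ denote positive universal constants. Methods start at the origin.

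**Assumption 1.** Each $\nabla f_i$ is $L$-Lipschitz, and $f(0)-\inf f\le\Delta$.

**Definition 1.** A random point $\hat x$ is an *$\epsilon$-approximate solution* if $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon^2$.

**Definition 2.** A *$(Q,H)$-method* draws a schedule $I=(i_1,\dots,i_Q)\in[n]^Q$ of entropy at most $H$, together with arbitrary private randomness. Their joint law may depend on $n,d,L,\Delta$, but not otherwise on the objective. At time $\tau$, the method chooses a point $x$ and receives $f_{i_\tau}(x)$ and $\nabla f_{i_\tau}(x)$. The query points and the output are arbitrary measurable functions of $I$, the private randomness and the earlier replies.

A schedule generated from $H$ random bits has entropy at most $H$. We denote the minimax error by
$$\mathcal E(Q,H):=\inf_{(Q,H)\text{-methods}}\ \sup_{d,\ f_1,\dots,f_n}\mathbb E\|\nabla f(\hat x)\|^2,$$
where the supremum is over problems satisfying Assumption 1.

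## 4 FrugalSARAH Algorithm and Its Convergence Results

### 4.1 FrugalSARAH algorithm

First let $n=2^\kappa$ with $\kappa\ge1$, and identify $[n]$ with the field $\mathbb F_n$. A *cheap minibatch* of size $s\le n$ is the multiset $\{A+A'\gamma_1,\dots,A+A'\gamma_s\}$. Here $\gamma_1,\dots,\gamma_s$ are fixed distinct field elements, and $A,A'$ are independent and uniform. It costs $2\kappa$ bits, and its entries are uniform and pairwise independent.

Set
$$b=\lceil\sqrt n\rceil,\qquad \ell=\max\{1,\lfloor\kappa/4\rfloor-3\},\qquad B=\lceil b/\ell\rceil,\qquad \eta=\frac1{4L}.$$
These choices satisfy $\kappa/20\le\ell\le b$ and $\ell b\le n$.

> **Algorithm 1: FrugalSARAH**
>
> Set $y_0=0$ and compute $\nabla f(y_0)$. For $r=0,\dots,R-1$:
>
> 1. Let $a(r)=\max\{0,B(\lfloor r/B\rfloor-1)\}$ and $v_r=\nabla f(y_{a(r)})+\sum_{s=a(r)}^{r-1}d_s$.
> 2. Draw a cheap minibatch $S$ of size $b$. Starting from $x_{r,0}=y_r$, for $k=0,\dots,\ell-1$ set
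> $$x_{r,k+1}=x_{r,k}-\eta\big(v_r+\nabla f_S(x_{r,k})-\nabla f_S(y_r)\big).$$
> 3. Set $y_{r+1}=x_{r,\ell}$. Draw a new cheap minibatch $S'$ of size $\ell b$ and set $d_r=\nabla f_{S'}(y_{r+1})-\nabla f_{S'}(y_r)$.
> 4. Evaluate the next (at most) $\lceil n/B\rceil$ terms of $\nabla f(y_{B\lfloor r/B\rfloor})$, in a fixed order.
>
> Output a uniformly chosen $x_{r,k}$ with $r<R$ and $k<\ell$.

Step 4 completes each anchor gradient before Step 1 needs it. All sums can be kept as running sums.

Pairwise independence alone would cost $\Theta(\log n)$ bits per step. Reusing $S$ removes this factor. The iterates then depend on $S$, but this dependence starts at relative size $b^{-1/2}$ and needs $\Omega(\log n)$ steps to become significant. The independent batch $S'$ keeps the resulting bias out of $v_r$.

### 4.2 Convergence results for FrugalSARAH

**Theorem 1.** *Under Assumption 1 with $n=2^\kappa$, Algorithm 1 satisfies*
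$$\mathbb E\|\nabla f(\hat x)\|^2\le\frac{8L\Delta}{R\ell}.$$
*It evaluates at most $n+4bR\ell$ component gradients. Its schedule uses $4\kappa R\le80R\ell$ random bits.*

**Corollary 1.** *For all $n\ge2$, $Q\ge10n$ and $H\ge0$,*
$$\mathcal E(Q,H)\le CL\Delta\Big(\frac{\sqrt n}{Q}+\frac1{H+Q/n}\Big).$$
*In particular, $O(n+\sqrt nT)$ component gradients and $O(T)$ sampling bits suffice for an $\epsilon$-approximate solution.*

## 5 The Lower Bound and Its Consequences

### 5.1 The hard instance

The objective is organized along a tree whose edges carry component indices. At each node, at least half of the components are allowed. Sampling an allowed component reveals the corresponding child, and the gradient stays large until a leaf is revealed.

A path in the tree is evidence about the schedule, because its labels must have been sampled in that order. At each node we forbid the components that this evidence predicts will come soon. To advance, a method must then either wait for about $n^{1-\alpha}$ samples or give away about $\alpha\log n$ bits of its schedule.

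The main difficulty is to realize this tree by a smooth function. If different components revealed orthogonal directions, their average would have norm about $n^{-1/2}$, and the bound would be lost. We instead start with strongly correlated directions and halve their common part, in squared norm, about $\log_2 n$ times. Lemma 5 shows that this reveals nothing about unsampled components. Each level costs $O(\log n)$ in objective value, which balances the $\alpha\log n$ bits gained.

### 5.2 Lower bound and minimax rate

**Theorem 2.** *Let $n\ge16$, $Q\ge1$, $H\ge0$ and $4/\log_2n\le\alpha\le1$. For every $(Q,H)$-method there is a problem satisfying Assumption 1 on which*
$$\mathbb E\|\nabla f(\hat x)\|^2\ge\frac{10^{-6}\,\alpha L\Delta}{H+n^{\alpha-1}Q+\alpha\ln n}.\tag{2}$$
*The problem also satisfies $\|\nabla f_i(x)-\nabla f(x)\|^2\le L\Delta$ for all $i$ and $x$. The same bound holds if, for any fixed finite $J$, the method may make $J$ adaptive queries to $f_{i_\tau}$ at each time $\tau$.*

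**Remark.** The last statement covers federated methods with local steps, with $Q$ counting client participations. Local gradient computation therefore cannot make up for a predictable participation pattern.

**Theorem 3.** *There is a universal $n_0$ such that, for $n\ge n_0$, $Q\ge10n$ and $H\ge0$,*
$$cL\Delta\Big(\frac{\sqrt n}{Q}+\frac{\alpha_*}{H+Q/n}\Big)\le\mathcal E(Q,H)\le CL\Delta\Big(\frac{\sqrt n}{Q}+\frac1{H+Q/n}\Big),$$
*where $\alpha_*=\min\{1,\log_n(16+nH/Q)\}\ge4/\log_2n$. If $H\ge n^{\beta-1}Q$ for a fixed $\beta\in(0,1]$, then*
$$\mathcal E(Q,H)=\Theta_\beta\Big(L\Delta\Big(\frac{\sqrt n}{Q}+\frac1H\Big)\Big).$$

The term $\sqrt n/Q$ in the lower bound is due to [21]. The entropy term comes from Theorem 2.

**Corollary 2.** *Fix $\beta\in(0,1/2]$ and $C_0>0$. Let $n$ be sufficiently large in terms of $\beta$ and $C_0$, and let $T\ge2\cdot10^6\ln n$. If a $(Q,H)$-method guarantees an $\epsilon$-approximate solution with $Q\le C_0n^{1-\beta}T$, then $H\ge10^{-7}\beta T$. In particular, for $T\ge\sqrt n$, the entropy needed for the optimal gradient complexity is $\Theta(T)$.*

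**Corollary 3.** *Let $n\ge16$ and $T\ge10^6(H+3)\log_2n$. Every $(Q,H)$-method that guarantees an $\epsilon$-approximate solution has $Q\ge cnT/\log n$.*

**Remark.** Corollary 3 applies to every generator with a fixed seed length and to every scheme that shuffles a bounded number of times at fixed epochs. As $\epsilon\to0$, their worst-case advantage over GD is at most logarithmic.

Corollary 2 also constrains plain SGD. On the instances of Theorem 2, SGD with independent samples needs only $O(T^2)$ gradients [8]. For $T^2\le n\le e^{cT}$, any schedule that supports this guarantee has entropy $\Omega(T)$.

## 6 Conclusion

In dimension-free nonconvex finite-sum optimization, a polynomial speedup over GD consumes randomness at a constant rate per GD step. FrugalSARAH shows that this rate also suffices for the optimal speedup.

The result has three limitations. First, the hard instance has dimension exponential in $T$, and we do not know whether polynomial dimension suffices. Second, the schedule must be independent of the objective, so rules that select indices from observed gradients are not covered. Third, a gap of at most $O(\log n)$ remains when the entropy per pass is $n^{o(1)}$.

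## Appendix A: Missing Proofs for FrugalSARAH

### A.1 Proof of Theorem 1

We start from a known descent inequality.

**Lemma 1** ([11, 12]). *If $f$ is $L$-smooth and $x^+=x-\eta g$ with $\eta>0$, then*
$$f(x^+)\le f(x)-\frac\eta2\|\nabla f(x)\|^2-\Big(\frac1{2\eta}-\frac L2\Big)\|x^+-x\|^2+\frac\eta2\|g-\nabla f(x)\|^2.$$

For a cheap minibatch $S$ independent of $x$ and $y$, pairwise independence gives
$$\mathbb E\|\nabla f_S(x)-\nabla f_S(y)-\nabla f(x)+\nabla f(y)\|^2\le\frac{L^2}{|S|}\|x-y\|^2.\tag{3}$$

In block $r$, define
$$e_r=v_r-\nabla f(y_r),\qquad Y_r=\sum_{k<\ell}\|x_{r,k+1}-x_{r,k}\|^2,$$
$$\zeta_r(x)=\nabla f_S(x)-\nabla f_S(y_r)-\nabla f(x)+\nabla f(y_r).$$
The direction used at $x_{r,k}$ equals $\nabla f(x_{r,k})+e_r+\zeta_r(x_{r,k})$. The next lemma controls the last term, although $x_{r,k}$ depends on $S$.

**Lemma 2.** $\sum_{k<\ell}\mathbb E\|\zeta_r(x_{r,k})\|^2\le\frac{L^2}9\mathbb EY_r$.

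*Proof.* If $\ell=1$, the left side is zero. Otherwise $2^\ell\le\sqrt b/8$. Condition on the past before block $r$, drop the index $r$, and write $|X|_2=(\mathbb E\|X\|^2)^{1/2}$.

Define a trajectory independent of $S$ by $\bar x_0=y$ and $\bar x_{k+1}=\bar x_k-\eta(\nabla f(\bar x_k)+e)$. Put
$$\bar Y=\sum_{k<\ell}\|\bar x_{k+1}-\bar x_k\|^2,\qquad\omega=\sqrt{\ell\bar Y/b},\qquad\delta_k=|x_k-\bar x_k|_2.$$
Since $\|\bar x_k-y\|^2\le\ell\bar Y$, inequality (3) gives $|\zeta(\bar x_k)|_2\le L\omega$. Moreover,
$$x_{k+1}-\bar x_{k+1}=x_k-\bar x_k-\eta\big(\nabla f_S(x_k)-\nabla f_S(\bar x_k)\big)-\eta\zeta(\bar x_k).$$
Hence $\delta_{k+1}\le\frac54\delta_k+\frac14\omega$. Using $\ell(5/4)^\ell\le2^\ell$, we obtain for $k\le\ell$
$$\delta_k+\omega\le(5/4)^\ell\omega\le\tfrac18\sqrt{\bar Y/\ell}.$$

The map $\zeta$ is $2L$-Lipschitz, so $|\zeta(x_k)|_2\le L\omega+2L\delta_k\le\frac L4\sqrt{\bar Y/\ell}$. The sum in the lemma is therefore at most $L^2\bar Y/16$. Finally, the triangle inequality gives
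$$\sqrt{\bar Y}\le\sqrt{\mathbb EY}+2\sqrt\ell\max_k\delta_k\le\sqrt{\mathbb EY}+\tfrac14\sqrt{\bar Y},$$
so $\bar Y\le\frac{16}9\mathbb EY$. ∎

**Proof of Theorem 1.** The errors $d_s-\nabla f(y_{s+1})+\nabla f(y_s)$ are martingale differences. By (3), the second moment of the $s$-th one is at most
$$\frac{L^2}{\ell b}\mathbb E\|y_{s+1}-y_s\|^2\le\frac{L^2}b\mathbb EY_s.$$
The vector $e_r$ is their sum over $a(r)\le s<r$, and each $s$ occurs for at most $2B$ values of $r$. Since $B\ell\le2b$,
$$\ell\sum_r\mathbb E\|e_r\|^2\le4L^2\sum_r\mathbb EY_r.$$

Together with Lemma 2, this bounds the total expected squared error of all directions by $2(4+\frac19)L^2\sum_r\mathbb EY_r\le9L^2\sum_r\mathbb EY_r$. Summing Lemma 1 yields
$$\frac1{8L}\sum_{r,k}\mathbb E\|\nabla f(x_{r,k})\|^2\le\Delta-\Big(\frac{3L}2-\frac{9L}8\Big)\sum_r\mathbb EY_r\le\Delta.$$
This proves the error bound. Steps 2, 3 and 4 cost at most $\ell b$, $2\ell b$ and $\ell b$ gradients per block. Each block draws two cheap minibatches. ∎

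### A.2 Proof of Corollary 1

If $H\le Q/n$, use GD, whose error is at most $2L\Delta/\lfloor Q/n\rfloor$.

Otherwise $H>10$. Let $\kappa=\min\{\lfloor\log_2n\rfloor,\lfloor H/4\rfloor\}$ and $n'=2^\kappa$. Split $[n]$ into $n'$ groups of size at most $2n/n'$. For each group $G$, form the component $\frac{n'}n\sum_{i\in G}f_i$. These components are $2L$-smooth and average to $f$. The budget pays for $Q'=Qn'/(2n)\ge5n'$ of their gradients.

Run Algorithm 1 on the grouped problem with
$$R=\Big\lfloor\min\Big\{\frac{Q'-n'}{4\ell b},\frac H{4\kappa}\Big\}\Big\rfloor\ge1,$$
and pad its schedule to length $Q$ with a fixed index. If $\kappa=\lfloor H/4\rfloor$, then $R\ell\ge\kappa/20\ge cH$. Otherwise $n'>n/2$, and $R\ell\ge c\min\{Q/\sqrt n,H\}$. In both cases the error bound $16L\Delta/(R\ell)$ proves the claim. ∎

## Appendix B: Missing Proofs for the Lower Bound

### B.1 A tree that blocks a family of schedules

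A *tree of depth $N$* has words over $[n]$ as its nodes, with the empty word $\varnothing$ as its root. Each node $v$ of length less than $N$ is *internal*. It has an allowed set $A_v\subseteq[n]$ with $|A_v|\ge n/2$, and its children are the words $vj$ with $j\in A_v$. Let $V_t$ be the set of nodes of length $t$.

For a schedule $\sigma\in[n]^Q$, define the arrival time of every word by
$$t_\sigma(\varnothing)=1,\qquad t_\sigma(vj)=\min\{\tau\le Q:\ \tau\ge t_\sigma(v),\ \sigma_\tau=j\},$$
where the minimum of the empty set is $\infty$. The tree *blocks* $\sigma$ if every leaf has infinite arrival time.

**Lemma 3.** *Let $\Sigma\subseteq[n]^Q$ be nonempty, let $16\le m\le n$, and let $N\ge2(\ln|\Sigma|+mQ/n)/\ln m$ be an integer. Some tree of depth $N$ blocks every $\sigma\in\Sigma$.*

*Proof.* Let $\mu=m/n\le1$ and $Z_v=\sum_{\sigma\in\Sigma}\exp(-\mu(t_\sigma(v)-1))$. For fixed $\sigma$ and $v$, the finite values among the $t_\sigma(vj)$ are distinct integers, each at least $t_\sigma(v)$. Thus
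$$\frac1n\sum_{j=1}^nZ_{vj}\le\frac{Z_v}{n(1-e^{-\mu})}\le\frac{2Z_v}m.$$
By Markov's inequality, $A_v:=\{j:Z_{vj}\le4Z_v/m\}$ has at least $n/2$ elements. Every leaf $v$ of the resulting tree satisfies
$$Z_v\le|\Sigma|(4/m)^N\le|\Sigma|m^{-N/2}\le e^{-\mu Q}.$$
A finite arrival time would give $Z_v\ge e^{-\mu(Q-1)}$, a contradiction. ∎

### B.2 The function associated with a tree

Fix a tree of depth $N\ge1$. Put $K=\lceil\log_2n\rceil$ and $D=1+N(K+2)$.

**The space.** A point of the Euclidean space $\mathcal X$ consists of a scalar $a_\varnothing$ and blocks $c_{v,k}\in\mathbb R^{A_v}$, for internal $v$ and $0\le k\le K+1$. The scalar and the blocks are mutually orthogonal. Block $(v,k)$ carries the inner product
$$\langle c,c'\rangle_k=c^\top c'+\rho_k(\mathbf 1^\top c)(\mathbf 1^\top c'),\qquad\rho_k=2^{-k}\ \ (k\le K),\quad\rho_{K+1}=0.$$
Since $n2^{-K}\le1$,
$$\tfrac12\|c\|_{k-1}^2\le\|c\|_k^2\le\|c\|_{k-1}^2\qquad(1\le k\le K+1).\tag{4}$$

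We call the coordinate basis vectors *atoms*. Node $vj$ *owns* the $j$-th atom $z_{vj}^k$ of each block $(v,k)$. The root owns the unit atom $u_\varnothing$ belonging to $a_\varnothing$. Write $u_{vj}=z_{vj}^{K+1}$ and $a_{vj}=(c_{v,K+1})_j$. Every node $v$ now has an *amplitude* $a_v$, and the vectors $u_v$ are orthonormal. All atoms have norm at most $\sqrt2$ and nonnegative pairwise inner products.

The sum of the coordinates is a linear functional on $\mathcal X$. Hence there are a unit vector $\mathbf e$ and a number $\gamma>0$ with $\langle\mathbf e,z\rangle=\gamma$ for every atom $z$. The norm of $\mathcal X$ dominates the coordinate $\ell_2$ norm, so $\gamma\ge(\dim\mathcal X)^{-1/2}$.

**The common part.** Let $\mathcal C$ be the compact convex set of points with nonnegative coordinates such that
$$\|c_{v,k}\|_k\le a_v\quad(v\text{ internal},\ 0\le k\le K),\qquad\sum_{v\in V_t}a_v^2\le1\quad(0\le t\le N).$$
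Define
$$h(p)=a_\varnothing+\sum_{v\text{ internal}}\ \sum_{k=1}^{K+1}\langle c_{v,k-1},c_{v,k}\rangle_k.$$
By (4) and Cauchy–Schwarz, the quadratic part of $h$ is at most $\|p\|^2$ in absolute value, so $\|\nabla^2h\|\le2$. On $\mathcal C$ we have $0\le h\le D$ and $\|p\|^2\le D$.

Up to a quadratic term and a sign, the following function is a Moreau envelope [17]:
$$\psi(\xi)=\max_{p\in\mathcal C}\Big\{h(p)+9\langle\xi,p\rangle-\frac92\|p\|^2\Big\}.\tag{5}$$
The objective in (5) is $7$-strongly concave, so its maximizer $p(\xi)$ is unique and $\frac97$-Lipschitz. The envelope theorem [3] gives $\nabla\psi(\xi)=9p(\xi)$, which is $12$-Lipschitz.

**The component parts.** Let $\Gamma_j\xi$ be the vector with entries $\langle\xi,u_v+z_{vj}^0\rangle$, indexed by the internal nodes $v$ with $j\in A_v$. These vectors $u_v+z_{vj}^0$ are orthogonal and have squared norm $3$, so $\|\Gamma_j\|\le\sqrt3$. Define
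$$\phi_j(\xi)=\max\Big\{\langle s,\Gamma_j\xi\rangle-\tfrac12\|s\|^2:\ s\ge0,\ \|s\|\le6\sqrt D\Big\}.$$
The maximizer $s$ is the positive part $(\Gamma_j\xi)_+$, scaled down to norm $6\sqrt D$ if necessary. Thus $\phi_j$ depends only on $(\Gamma_j\xi)_+$. Its gradient $\Gamma_j^*s$ is $3$-Lipschitz and has nonnegative coordinates. Also,
$$0\le\phi_j(\xi)\le\tfrac32\|\xi\|^2,\qquad\|\nabla\phi_j(\xi)\|\le\min\{3\|\xi\|,\,6\sqrt{3D}\}.\tag{6}$$

Put $g_j=\psi+\phi_j$, and let $g$ and $\phi$ denote the averages over $j\in[n]$. Each $g_j$ is $15$-smooth and satisfies
$$0\le g_j(\xi)\le D+9\sqrt D\|\xi\|+\tfrac32\|\xi\|^2,\qquad\|\nabla g_j(\xi)\|\le9\sqrt D+3\|\xi\|.\tag{7}$$

### B.3 Large gradients and hidden nodes

We first show that $\frac92\|\xi\|^2-g(\xi)$ has a large gradient unless a leaf is active.

**Lemma 4.** *If $\|\xi\|\le3.1\sqrt D$ and all leaf amplitudes of $p(\xi)$ vanish, then $\|9\xi-\nabla g(\xi)\|\ge1/4$.*

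*Proof.* Write $p=p(\xi)$, with coordinates $a_v$ and $c_{v,k}$. Let $G=9(\xi-p)-\nabla\phi(\xi)$, and suppose that $\|G\|<1/4$. The point
$$\xi':=\xi-G/9=p+\nabla\phi(\xi)/9$$
dominates $p$ coordinatewise. It also satisfies $\|\Gamma_j\xi'\|\le6\sqrt D$. Hence the maximizer defining $\phi_j(\xi')$ has $s_v\ge a_v$ in every entry.

Let $w$ be a feasible direction for $\mathcal C$ at $p$ with $\|w\|\le1$. Optimality in (5) gives $\langle\nabla h(p)+9(\xi-p),w\rangle\le0$. Since $\nabla\phi$ is $3$-Lipschitz, it follows that
$$\langle\nabla h(p)+\nabla\phi(\xi'),w\rangle\le\tfrac43\|G\|<\tfrac13.\tag{8}$$

We now construct a direction $w$ with nonnegative coordinates that violates (8). For such a direction, every term of $h$ and of $\phi$ contributes nonnegatively to the left side, so we may keep only selected terms.

If $a_\varnothing<1$, take $w=u_\varnothing$, which contributes at least $1$. Otherwise, since the leaf amplitudes vanish, some $t<N$ satisfies
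$$\sum_{v\in V_t}a_v^2=1,\qquad\sum_{v\in V_{t+1}}a_v^2<1.$$
For each $v\in V_t$ with $a_v>0$, let $k$ be the least index in $\{0,\dots,K\}$ with $\|c_{v,k}\|_k<a_v$. Set $k=K+1$ if there is none. Define $w$ in block $(v,k)$ as follows.

- If $k\ge1$, use the vector $c_{v,k-1}$. We have $\|c_{v,k-1}\|_{k-1}=a_v$. By (4), this block of $w$ has norm at most $a_v$ and contributes at least $\|c_{v,k-1}\|_k^2\ge a_v^2/2$ through $h$.

- If $k=0$, use $a_vz_{vi}^0/\sqrt2$ for any $i\in A_v$. This block has norm $a_v$. Through $\phi$ it contributes at least
$$\frac1n\sum_{j\in A_v}\frac{a_v^2}{\sqrt2}\langle z_{vj}^0,z_{vi}^0\rangle\ge\frac{a_v^2}{2\sqrt2}.$$

Set all other coordinates of $w$ to zero. The direction is feasible, because it tightens only constraints that are slack at $p$. It satisfies $\|w\|^2\le\sum_{v\in V_t}a_v^2=1$, and its total contribution is at least $1/(2\sqrt2)>1/3$. This contradicts (8). ∎

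A *subtree* $\mathcal V$ is a set of nodes that contains the root and is closed under taking parents. Let $\mathcal X_{\mathcal V}$ be the span of the atoms owned by its nodes. Call $\mathcal V$ *$j$-closed* if $vj\in\mathcal V$ whenever $v\in\mathcal V$ is internal and $j\in A_v$.

**Lemma 5.** *Let $\xi=\xi_0+\zeta-\lambda\mathbf e$, where $\xi_0\in\mathcal X_{\mathcal V}$, $\zeta\perp\mathcal X_{\mathcal V}$, $\lambda>0$ and $\|\zeta\|\le\lambda\gamma/(2n+2)$. Then $p(\xi)\in\mathcal X_{\mathcal V}$. If $\mathcal V$ is $j$-closed, then also $g_j(\xi)=g_j(\xi-\zeta)$.*

*Proof.* Let $P$ be the orthogonal projection onto $\mathcal X_{\mathcal V}$.

*Step 1: $P\mathcal C\subseteq\mathcal C$.* In block $(v,k)$, put $W=\{i\in A_v:vi\in\mathcal V\}$ and $o(c)=\sum_{i\notin W}c_i$. Then $Pc$ vanishes outside $W$, and
$$(Pc)_i=c_i+\frac{\rho_k\,o(c)}{1+\rho_k|W|}\quad(i\in W),\qquad\mathbf 1^\top(c-Pc)=\frac{o(c)}{1+\rho_k|W|}.\tag{9}$$
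Indeed, these formulas make $c-Pc$ orthogonal to every atom indexed by $W$.

So $P$ preserves nonnegativity and does not increase block norms. It keeps the amplitudes of nodes in $\mathcal V$. For $v\notin\mathcal V$, it sets $a_v$ and all blocks $(v,k)$ to zero. All constraints of $\mathcal C$ are therefore preserved.

*Step 2: the maximizer lies in $\mathcal X_{\mathcal V}$.* Let $p$ maximize the objective of (5) over $\mathcal C\cap\mathcal X_{\mathcal V}$, and denote its blocks by $c_{v,k}$. Fix $q\in\mathcal C$ and put $r=q-Pq$. Let $o\ge0$ be the sum of the coordinates of $q$ owned by nodes outside $\mathcal V$. Then $\|r\|\le\sqrt2\,o$, and (9) gives $\langle\mathbf e,r\rangle\ge\gamma o/(n+1)$. Hence
$$\langle\xi-p,r\rangle=\langle\zeta,r\rangle-\lambda\langle\mathbf e,r\rangle\le0.$$

For fixed $v$, all blocks $c_{v,k}$ are supported on the same set $W$. Orthogonality gives $\langle c_{v,k-1},r_{v,k}\rangle_k=0$ and $\langle r_{v,k-1},c_{v,k}\rangle_{k-1}=0$. The second identity and (9) imply
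$$\langle r_{v,k-1},c_{v,k}\rangle_k=-(\rho_{k-1}-\rho_k)(\mathbf 1^\top r_{v,k-1})(\mathbf 1^\top c_{v,k})\le0.$$
The root coordinate of $r$ is zero. Summing over the terms of $h$ yields $\langle\nabla h(p),r\rangle\le0$.

Thus the derivative of the objective at $p$ along $r$ is nonpositive. Its derivative along $Pq-p$ is also nonpositive, by Step 1 and the choice of $p$. Adding the two shows that $p$ satisfies the optimality condition on all of $\mathcal C$. Hence $p=p(\xi)$.

*Step 3: independence of $\zeta$.* Step 2 also applies to $\xi-\zeta$. The two objectives agree on $\mathcal X_{\mathcal V}$, so $\psi(\xi)=\psi(\xi-\zeta)$.

Now let $\mathcal V$ be $j$-closed, and consider the entry of $\Gamma_j\xi$ indexed by $v$. If $v\in\mathcal V$, then $u_v+z_{vj}^0\in\mathcal X_{\mathcal V}$, so the entry does not depend on $\zeta$. If $v\notin\mathcal V$, then $u_v+z_{vj}^0\perp\mathcal X_{\mathcal V}$. In that case the entry is at most $\sqrt3\|\zeta\|-2\lambda\gamma<0$, with or without $\zeta$. So $(\Gamma_j\xi)_+=(\Gamma_j(\xi-\zeta))_+$, and $\phi_j(\xi)=\phi_j(\xi-\zeta)$. ∎

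### B.4 Proof of Theorem 2

For a linear isometry $U:\mathcal X\to\mathbb R^d$, define
$$\delta=\frac{10^{-3}}{\sqrt D},\qquad\nu(x)=\sqrt{1+\|x\|^2},\qquad\Xi(x)=U^*x-\delta\nu(x)\mathbf e,$$
$$F_j(x)=\tfrac92\|x\|^2-g_j(\Xi(x)),\qquad F=\frac1n\sum_jF_j.$$
The shift in $\Xi$ grows with $\|x\|$, which lets us handle unbounded queries.

**Lemma 6.** *For every $U$, the following hold.*

1. *Each $F_j$ is $25$-smooth.*
2. *$F(0)-\inf F\le18D$, and $\|\nabla F_j-\nabla F\|^2\le450D$ everywhere.*
3. *If all leaf amplitudes of $p(\Xi(x))$ vanish, then $\|\nabla F(x)\|\ge1/6$.*

*Proof.* The Jacobian of $\Xi$ is $U^*-\delta\,\mathbf e\,x^\top/\nu(x)$, which has norm at most $1+\delta$. Also $\|\Xi(x)\|\le\|x\|+\delta\nu(x)$.

(1) Normalizing the vectors $(1,x)$ and $(1,y)$ shows that $\|x/\nu(x)-y/\nu(y)\|\le2\|x-y\|/\nu(y)$. By (7), $\|\nabla g_j(\Xi(y))\|\le13\sqrt D\,\nu(y)$. So $\nabla F_j$ has Lipschitz constant at most $9+15(1+\delta)^2+26\delta\sqrt D\le25$.

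(2) By (7), $F(0)\le0$ and $g(\xi)\le14.5D+3\|\xi\|^2$. Since $\|\Xi(x)\|^2\le1.01(1+\|x\|^2)$, we get $F\ge-18D$. The components differ only through $\phi_j$. By (6), $\|\nabla F_j-\nabla F\|^2\le(1+\delta)^2\cdot432D\le450D$.

(3) If $\|x\|\ge3\sqrt D$, then (7) gives
$$\|\nabla F(x)\|\ge9\|x\|-(1+\delta)\big(9\sqrt D+3\|\Xi(x)\|\big)\ge2\|x\|\ge1.$$
Otherwise $\nu(x)\le4\sqrt D$, and $\xi=\Xi(x)$ satisfies $\|\xi\|\le3.1\sqrt D$ and $\|\nabla g(\xi)\|\le19\sqrt D$. The chain rule gives
$$\|U^*\nabla F(x)-(9\xi-\nabla g(\xi))\|\le9\delta\nu(x)+\delta\|\nabla g(\xi)\|\le0.055.$$
Lemma 4 now yields $\|\nabla F(x)\|\ge0.195>1/6$. ∎

**Lemma 7.** *Let $U$ be a uniformly random isometry, and let $d$ be sufficiently large in terms of $n,N,Q,J$ only. Suppose the tree blocks $\sigma$. Then any deterministic method that follows $\sigma$, with at most $J$ queries at each time, has $\|\nabla F(\hat x)\|\ge1/6$ with probability at least $1/2$.*

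*Proof.* The sets $\mathcal V_\tau=\{v:t_\sigma(v)\le\tau\}$ are nested subtrees. Each $\mathcal V_\tau$ is $\sigma_\tau$-closed, and $\mathcal V_Q$ contains no leaf. Let $P_\tau$ project onto $\mathcal X_{\mathcal V_\tau}$.

Consider a simulated run in which queries at time $\tau$ are answered using
$$\widetilde F_\tau(x)=\tfrac92\|x\|^2-g_{\sigma_\tau}\big(P_\tau U^*x-\delta\nu(x)\mathbf e\big).$$
Treat the output as one more query at time $Q$. In this run, each query $x$ at time $\tau$ is a function of $UP_\tau$.

Let $d_0=\dim\mathcal X$. Conditional on $UP_\tau$, the rest of $U$ is a uniformly random isometry into a space of dimension at least $d-d_0$. Therefore
$$\mathbb E\big[\|U^*x-P_\tau U^*x\|^2\,\big|\,UP_\tau\big]\le\frac{d_0}{d-d_0}\|x\|^2.$$
Put $\theta=\delta\gamma/(2n+2)$ and take $d\ge d_0+2(QJ+1)d_0/\theta^2$. By Markov's inequality and a union bound, with probability at least $1/2$ every simulated query satisfies
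$$\|U^*x-P_\tau U^*x\|<\theta\nu(x).\tag{10}$$

Condition (10) is open in $x$. By Lemma 5 with $\lambda=\delta\nu(x)$, the functions $F_{\sigma_\tau}$ and $\widetilde F_\tau$ agree near each such query. By induction, the real and simulated runs coincide on this event. Lemma 5 also gives $p(\Xi(\hat x))\in\mathcal X_{\mathcal V_Q}$, so Lemma 6(3) applies.

Finally, $d_0\le2(K+2)n^N$ and $\gamma\ge d_0^{-1/2}$. A dimension $d=QJ\,n^{O(N)}$ therefore suffices for every tree. ∎

**Proof of Theorem 2.** Set $m=n^\alpha\in[16,n]$ and
$$N=\Big\lceil\frac{2\big((2H+1)\ln2+mQ/n\big)}{\ln m}\Big\rceil.$$
Fix $d$ as in Lemma 7, and consider the method's schedule $I$ in this dimension. Let
$$\Sigma=\{\sigma:\Pr(I=\sigma)\ge2^{-(2H+1)}\}.$$
Then $|\Sigma|\le2^{2H+1}$. The self-information of $I$ has mean at most $H$, so Markov's inequality gives $\Pr(I\in\Sigma)\ge1/2$.

Take the tree of Lemma 3 for $\Sigma$, and draw $U$ independently of the method. Condition on $I$ and the private randomness, and apply Lemma 7. This shows that $\|\nabla F(\hat x)\|\ge1/6$ with probability at least $1/4$. Hence some fixed $U$ satisfies $\mathbb E\|\nabla F(\hat x)\|^2\ge1/144$.

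The argument applies equally to the rescaled components
$$f_j(x)=\frac{Ls^2}{25}F_j(x/s),\qquad s^2=\frac{25\Delta}{18DL}.$$
By Lemma 6, they satisfy Assumption 1. Rescaling multiplies squared gradient norms by $L\Delta/(450D)$. Thus $\|\nabla f_j-\nabla f\|^2\le L\Delta$, and
$$\mathbb E\|\nabla f(\hat x)\|^2\ge\frac{L\Delta}{64800\,D}.$$

Since $m\ge16$, we have $N\le3(H+mQ/n+\ln m)/\ln m$. Since $n\ge16$, we have $D\le N(K+3)\le3N\ln n$. Therefore
$$D\le\frac9\alpha\big(H+n^{\alpha-1}Q+\alpha\ln n\big),$$
which proves (2). ∎

### B.5 Proofs of Theorem 3 and Corollaries 2–3

**Proof of Theorem 3.** The upper bound is Corollary 1.

For the entropy term, apply Theorem 2 with $\alpha=\alpha_*$. Since $Q\ge n$,
$$\alpha_*\ln n\le n^{\alpha_*}\le n^{\alpha_*-1}Q\le H+16Q/n.$$
The denominator in (2) is therefore at most $32(H+Q/n)$.

For the other term we use [21, Theorem 3.1]. It provides universal constants $n_0,c_0,p_0>0$ with the following property. Let $n\ge n_0$, $0<\varepsilon^2\le c_0L\Delta$, and fix $p\in(0,p_0)$. Any randomized method that returns $\|\nabla f(\hat x)\|\le\varepsilon$ with probability at least $1-p$ on every problem satisfying Assumption 1 needs $\Omega(n+\sqrt nL\Delta/\varepsilon^2)$ component queries.

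Take $p=p_0/2$ and $\varepsilon^2=c_1\sqrt nL\Delta/Q$ with a small universal $c_1$. On some problem, a method with $Q$ queries then fails with probability greater than $p$. Thus $\mathcal E(Q,H)\ge p\varepsilon^2$. Averaging the two lower bounds proves the first claim. The second follows because $H\ge n^{\beta-1}Q$ implies $\alpha_*\ge\beta$ and $H\ge Q/n$. ∎

**Proof of Corollary 2.** Take $\alpha=\beta/2$ in (2). For sufficiently large $n$,
$$H\ge\frac\beta2\big(10^{-6}T-\ln n\big)-C_0n^{-\beta/2}T\ge10^{-7}\beta T.$$
When $T\ge\sqrt n$, the optimal gradient complexity is $\Theta(\sqrt nT)$. The case $\beta=1/2$ and Corollary 1 give the last claim. ∎

**Proof of Corollary 3.** Take $\alpha=4/\log_2n$, so that $n^\alpha=16$. Inequality (2) gives
$$H+3+\frac{16Q}n\ge\frac{4\cdot10^{-6}\,T}{\log_2n}.$$
By assumption, $H+3$ is at most a quarter of the right side. Hence $Q\ge cnT/\log n$. ∎
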